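# WHICH INVARIANT AVERAGES OF A STOCHASTIC DAMPING HAMILTONIAN SYSTEM CAN BE ESTIMATED FROM SAMPLED POSITIONS AT A POLYNOMIAL RATE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth, geometrically ergodic kinetic diffusion with constant noise, whose damping is an unknown function of position and velocity. Only the positions are recorded, at $n$ times with a fixed step. We prove a dichotomy for the invariant mean of a smooth observable $f(x,y)$ of polynomial growth. If $f=f_0(x)+y\cdot\nabla\varphi(x)$, the mean can be estimated at rate $n^{-1/2}$. Otherwise the minimax risk decays more slowly than every power of $n$, on Hölder balls of any order. The second case includes the kinetic temperature and the mean angular momentum. The lower bound also holds for smooth averages of the drift and for steps $h_n=n^{-o(1)}$. The proof uses nonlinear control theory to build two thin layers of damping that act alike on sampled positions, to any prescribed order, but differently on velocities.

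*MSC 2020:* 62G05, 62M05, 60H10, 93B03.

*Keywords:* hypoelliptic diffusion, partial observations, low frequency data, minimax lower bound, iterated integrals.

## 1. INTRODUCTION.

Consider positions $X_t\in\mathbb R^d$ and velocities $Y_t\in\mathbb R^d$ satisfying
$$dX_t=Y_t\,dt,\qquad dY_t=\sigma\,dW_t-\big(c(X_t,Y_t)Y_t+\nabla V(X_t)\big)dt,\tag{1.1}$$
with a damping matrix $c$, a potential $V$ and a constant $\sigma>0$. We suppose that $Z=(X,Y)$ is geometrically ergodic, with invariant law $\mu(dz)=p_s(z)dz$. The data are $X_0,X_h,\dots,X_{nh}$.

Cattiaux, León and Prieur (2014) began the nonparametric study of this experiment. They replace velocities by difference quotients and obtain a central limit theorem for an estimator of $p_s$, when $h$ decreases like a power of $n$. Comte, Prieur and Samson (2017) give adaptive estimators, also at high frequency. For a continuous record, rates are obtained by Delattre, Gloter and Yoshida (2020) and Dexheimer and Strauch (2021). At a fixed step, there are parametric results for integrated diffusions (Ditlevsen and Sørensen (2004)) and nonparametric results for fully observed elliptic diffusions (Gobet, Hoffmann and Reiss (2004), Nickl (2022)).

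We ask what can be learnt about $\mu$ when fast sampling is not available. The difference quotient is roughly the velocity plus a Gaussian error, so the problem resembles Gaussian deconvolution. There the density has only a logarithmic rate (Fan (1991)), but moments and other very smooth functionals keep the rate $n^{-1/2}$ (see Butucea and Comte (2009)). One would therefore expect to recover at least the kinetic temperature $\mu(|y|^2)$. This is done in experiments under a linear model (Roldán, Martínez, Dinis and Rica (2014)), and a first order calculation around the harmonic oscillator supports it (Section 7).

Our main result, Theorem 3.3, shows that this expectation is wrong. Assume Hypothesis $\mathcal H$ of Section 2, fix $h$, and let $f$ be smooth with polynomial growth. Unless $f=f_0(x)+y\cdot\nabla\varphi(x)$, we have, for all $s$ and all $\delta,\gamma>0$,
$$\inf_{\hat\Theta_n}\ \sup_{\|\tilde c-c\|_{C^s}\le\delta}\ \mathbb E_{\tilde c}\big|\hat\Theta_n-\mu_{\tilde c}(f)\big|\ \ge\ n^{-\gamma}\qquad\text{for large } n.$$
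In the excluded case $\mu(f)=\mu(f_0)$. Thus *the only smooth averages with a polynomial rate are those of the position marginal*. The bound holds with $V$ and $\sigma$ known. It is not only a worst case statement: any given estimator fails to have a polynomial rate at a generic smooth perturbation of $c$. In particular, a step decreasing like a power of $n$, as in Cattiaux, León and Prieur (2014), is necessary for a polynomial rate, even when $p_s$ is estimated only in the weak sense. We know of no earlier lower bound for such averages.

For the proof we modify $c$ in a layer of thickness $r$ in one velocity coordinate. Across this layer the Kolmogorov equation is an ordinary differential system with operator coefficients, and the modification acts as a control. Some Lie bracket of this system vanishes when the observable is a function of the position, but not when it is $f$. Steering along this bracket gives two systems whose averages differ by $r^k$ and whose sampled positions differ in law by $r^N$. The point is that $N$ is arbitrary while $k$ is fixed.

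The tools from control theory are classical: the expansion of Chen (1957) and Fliess (1981), and accessibility as in Sussmann and Jurdjevic (1972). Cancelling a response to high order with a layered structure is an idea used for approximate cloaking by Ammari, Kang, Lee and Lim (2013). Ritov and Bickel (1990) showed that a finite information bound need not yield any rate over rough classes. Here no finite amount of smoothness helps.

We do not determine the exact subpolynomial rate, and we do not decide identifiability. The damping must be allowed to depend on the velocity: nothing is claimed for the submodel $c=c(x)$.

Section 2 gives the long time and local estimates, Section 3 the results, Section 4 the algebraic tools and Section 5 the proofs. Section 6 treats a deterministic initial point, and Section 7 two examples.

## 2. THE MODEL AND ITS PERTURBATIONS.

A dilation of $z=(x,y)$ reduces matters to $\sigma^2=2$, which we assume. Put $b=-(cy+\nabla V)$. For $u\in C_c^\infty(\mathbb R^{2d},\mathbb R^d)$, let $P^u_t$ be the semigroup generated by
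$$L_u=y\cdot\nabla_x+\Delta_y+(b+u)\cdot\nabla_y,$$
and write $P_t=P_t^0$.

### 2.1. Long time behavior.

**Hypothesis $\mathcal H$:**

- (i) $c$ and $V$ are smooth, $b$ has polynomial growth, and (1.1) does not explode.
- (ii) There are an invariant probability $\mu$, constants $C_0,\lambda>0$, and a continuous $\mu$-integrable function $\Psi\ge1$ growing faster than every polynomial, such that
$$|P_tg(z)-\mu(g)|\le C_0e^{-\lambda t}\Psi(z)\qquad\text{whenever }|g|\le\Psi.\tag{2.1}$$

This is the form of ergodicity used by Cattiaux, León and Prieur (2014); see Wu (2001). For a signed measure $\nu$, set $\|\nu\|=\int\Psi^{1/2}d|\nu|$.

**Lemma 2.2.** *There are $\varepsilon_0,T,C>0$ such that, if $\|u\|_\infty<\varepsilon_0$, then $\|\nu P^u_T\|\le\frac12\|\nu\|$ for every $\nu$ of mass zero. Moreover $P^u$ has a unique invariant probability $\mu_u$, we have $\|\mu_u-\mu\|\le C\|u\|_\infty$, and (2.1) holds for $P^u$ with $\Psi^{1/2}$ in place of $\Psi$ and constants independent of $u$.*

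*Proof.* By Cauchy–Schwarz, $\|\delta_zP_t-\mu\|\le(2C_0e^{-\lambda t}\Psi(z))^{1/2}$. So some $P_T$ contracts measures of mass zero by a factor $1/4$. Girsanov's theorem and Cauchy–Schwarz give
$$\|\delta_z(P^u_t-P_t)\|\le C\|u\|_\infty\Psi^{1/2}(z)\qquad(t\le T,\ \|u\|_\infty\le1).$$
This proves the contraction for small $u$. The fixed point $\mu_u$ of $P^u_T$ is invariant under every $P^u_t$, since these commute with $P_T^u$. It satisfies $\|\mu_u-\mu\|\le2\|\mu(P_T^u-P_T)\|$. Iterating the contraction gives the last assertion. ∎

### 2.2. Local properties, tangential regularity.

By Hörmander (1967), the solutions of the backward and forward equations
$$(\partial_t+L_u)G=0,\qquad(\partial_t-L_u^*)F=0\tag{2.3}$$
are smooth. In particular $p_s$ is smooth. It is positive on a dense open set, because the control system associated with (1.1) joins any two states.

Write $y=(v,y')$ with $v=y_1$, and call $w=(t,x,y')$ the *tangential* variables. Our perturbations will oscillate in $v$ only, and we need bounds that do not see these oscillations.

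**Lemma 2.4.** *Let $B\Subset B'$ be bounded open sets. Let $u$ range over a family for which $u$, $\operatorname{div}_yu$ and each of their tangential derivatives are uniformly bounded. For every multi-index $\beta$ there are $C,M$ such that, if $h\in(0,1]$ and $g$ solves one of the equations (2.3) on $(t_*-h,t_*+h)\times B'$, then*
$$\sup_B\big(|\partial_w^\beta g|+|\partial_v\partial_w^\beta g|\big)(t_*,\cdot)\le Ch^{-M}\sup_t\|g(t,\cdot)\|_{L^1(B')}.$$

*Proof.* Take $t_*=0$ and let $K=\partial_t+y\cdot\nabla_x+\Delta_y$. In the forward case, change $(t,x)$ into $(-t,-x)$. Both equations are then the case $S=S'=0$ of
$$Kg=\operatorname{div}_y(Ag+S)+A'g+S',\tag{2.5}$$
where $A,A'$ and their tangential derivatives are locally bounded, uniformly in $u$.

For a cutoff $\chi$ we have $K(\chi g)=\operatorname{div}_yS_1+S_0$, with $|S_i|\le C\|\chi\|_{C^2}(|g|+|S|+|S'|)$. Let $\Gamma_t$ be Kolmogorov's Gaussian semigroup. For bounded $t$, the operators $\Gamma_t$ and $\Gamma_t\operatorname{div}_y$ map $L^p$ to $L^q$ with norm at most $Ct^{-1/2-2d(1/p-1/q)}$. Locally, one more derivative costs at most $t^{-3/2}$. Duhamel's formula therefore lowers $1/p$ by $1/(5d)$ at each use, and turns a bound into a Hölder bound. On a smaller cylinder we obtain
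$$\|g\|_{C^{3/10}}\le Ch^{-M}\big(\|g\|_{L^1}+\|S\|_\infty+\|S'\|_\infty\big).\tag{2.6}$$

The fields $\partial_t$, $\partial_{x_i}$ and $\partial_{y_j}+t\partial_{x_j}$ ($j\ge2$) commute with $K$ and span the tangential directions. An increment of $g$ along one of their flows solves (2.5), with sources bounded by a constant times the size of the shift times $\sup|g|$. Four applications of (2.6) to incremental quotients thus bound the first tangential derivatives (Caffarelli and Cabré (1995), Lemma 5.6). A derivative of order $j$ solves (2.5) with sources involving only derivatives of lower order, so induction gives all orders.

Finally, $\partial_w^\beta g$ solves a second order ordinary differential equation in $v$ with bounded coefficients. By induction on $|\beta|$, its right side is bounded. The mean value theorem and Gronwall's lemma then bound $\partial_v\partial_w^\beta g$. ∎

## 3. ESTIMATION OF AVERAGES IN THE STATIONARY REGIME. MAIN RESULTS.

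Call a smooth function $f$ *positional* if
$$f(x,y)=f_0(x)+y\cdot\nabla\varphi(x).\tag{3.1}$$
By Poincaré's lemma, $f$ is positional exactly when all the functions
$$\partial_{y_i}\partial_{y_j}f,\qquad\partial_{x_i}\partial_{y_j}f-\partial_{x_j}\partial_{y_i}f\qquad(1\le i,j\le d)\tag{3.2}$$
vanish identically.

Fix an open ball $O\subset\mathbb R^{2d}$, as small as one likes. Let $\mathcal C$ be the set of smooth damping matrices $\tilde c$ such that $\tilde c-c$ is supported in $\bar O$ and $\|(\tilde c-c)y\|_\infty<\varepsilon_0$. We give $\mathcal C$ the $C^\infty$ topology, for which it is a Baire space. The potential and the noise remain fixed. By Lemma 2.2, each $\tilde c\in\mathcal C$ satisfies $\mathcal H$. We denote its drift by $b_{\tilde c}$, its invariant law by $\mu_{\tilde c}$ and its stationary law on paths by $\mathbb P_{\tilde c}$.

We consider two kinds of targets:

- **(A)** $\Theta(\tilde c)=\mu_{\tilde c}(f)$, where $f$ is smooth with polynomial growth and one of the functions (3.2) is not identically zero on $O$;
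- **(B)** $\Theta(\tilde c)=\int\psi\cdot b_{\tilde c}\,dz$, where $\psi\in C_c^\infty(\mathbb R^{2d},\mathbb R^d)$ is not identically zero on $O$.

Every smooth non-positional $f$ of polynomial growth falls under (A) for some $O$.

**Theorem 3.3.** *Assume $\mathcal H$. Let $(h_n)$ be a bounded sequence of steps, and let the data be $X_0,X_{h_n},\dots,X_{nh_n}$ under $\mathbb P_{\tilde c}$.*

*(i) If $f$ is positional with polynomial growth, then*
$$\sup_{\tilde c\in\mathcal C}\mathbb E_{\tilde c}\Big|\frac1n\sum_{i=1}^nf_0(X_{ih_n})-\mu_{\tilde c}(f)\Big|\le\frac C{\sqrt{nh_n}}.$$

*Suppose now that $\Theta$ is of type (A) or (B), and that $h_n=n^{-o(1)}$. A constant step is allowed.*

*(ii) For all $s\in\mathbb N$ and $\delta,\gamma>0$, and all large $n$,*
$$\inf_{\hat\Theta_n}\ \sup_{\tilde c\in\mathcal C,\ \|\tilde c-c\|_{C^s}\le\delta}\mathbb E_{\tilde c}|\hat\Theta_n-\Theta(\tilde c)|\ge n^{-\gamma}.$$

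*(iii) For every sequence of estimators, the set of $\tilde c$ such that $\hat\Theta_n-\Theta(\tilde c)=O_{\mathbb P_{\tilde c}}(n^{-\gamma})$ for some $\gamma>0$ is meagre in $\mathcal C$.*

The lower bounds follow from the next statement, which also covers irregular designs.

**Theorem 3.4.** *Assume $\mathcal H$ and let $\Theta$ be of type (A) or (B). For every $s$ there is an integer $k$ with the following property. For every $N$ there are $C,M$ and, for all small $r>0$, two dampings $c^\pm\in\mathcal C$ such that*
$$\|c^\pm-c\|_{C^s}\le Cr,\qquad|\Theta(c^+)-\Theta(c^-)|\ge r^k/C.$$
*Moreover, for all $h\in(0,1]$ and all times $t_0<\dots<t_n$ with gaps at least $h$, the laws of $(X_{t_0},\dots,X_{t_n})$ under $\mathbb P_{c^+}$ and $\mathbb P_{c^-}$ are at total variation distance at most*
$$C(1+t_n-t_0)\,h^{-M}r^N.\tag{3.5}$$

**Remark 3.6.** The condition on $h_n$ cannot be relaxed to allow small negative powers of $n$. Suppose that $\nabla f$ has polynomial growth, and average $f(X_{ih},(X_{(i+1)h}-X_{ih})/h)$ over $i<n$. The difference quotient is within $C_p\sqrt h$ of $Y_{ih}$ in every $L^p$. As in (i), the risk is therefore at most $C(\sqrt h+(nh)^{-1/2})$. This is a polynomial rate for $h=n^{-a}$, for any $0<a<1$.

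## 4. BRACKETS AND ITERATED INTEGRALS.

### 4.1. The backward equation as a control system.

Let $q(t,z)$ be a smooth function, and let $\tau$ be a formal variable with $\tau^2=0$. The term $\tau q$ below records how the observable $q$ is averaged. Write $b=(b_1,b')$ and $u=(u_1,u')$, and set
$$\begin{gathered}\mathcal T=\partial_t+y\cdot\nabla_x+\Delta_{y'}+b'\cdot\nabla_{y'}+\tau q,\\ \mathsf A=\begin{pmatrix}0&-1\\ \mathcal T&b_1\end{pmatrix},\qquad\mathsf C(u)=\begin{pmatrix}0&0\\u'\cdot\nabla_{y'}&u_1\end{pmatrix},\qquad\mathsf D=\partial_v+\mathsf A.\end{gathered}\tag{4.1}$$
The equation $(\partial_t+L_u+\tau q)G=0$ becomes $(\mathsf D+\mathsf C(u))(G,\partial_vG)^\top=0$.

Fix an open box $Q\subset\mathbb R^{2d}$. Let $\mathfrak h$ be the smallest real Lie algebra that contains $\mathsf C(g)$ for all $g\in C_c^\infty(Q,\mathbb R^d)$ and is stable under $[\mathsf D,\cdot]$. Its elements are matrices of tangential differential operators, whose coefficients have compact support in $Q$ in the variable $z$. We regard them as functions of $q$, so an identity in $\mathfrak h$ holds for all $q$ at once. Let $e_{ij}$ be the matrix units.

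**Lemma 4.2.** *For every $a\in C_c^\infty(Q)$:*

*(a) $\tau e_{21}\,a\,\partial_v^2q\in\mathfrak h$;*

*(b) if $d\ge2$, then $\tau e_{21}\,a\,(\partial_{x_1}\partial_{y_2}q-\partial_{x_2}\partial_{y_1}q)\in\mathfrak h$;*

*(c) $ae_{22}\in[\mathfrak h,\mathfrak h]$.*

*Proof.* The letter $\chi$ denotes a function in $C_c^\infty(Q)$ equal to $1$ near the support of the operator with which it is composed. We have $ae_{22}\in\mathfrak h$, and
$$[\mathsf D,ae_{22}]=(\partial_va)e_{22}-(ae_{12}+e_{21}a\mathcal T),\qquad[\chi e_{22},\,ae_{12}+e_{21}a\mathcal T]=-ae_{12}+e_{21}a\mathcal T.$$
Hence $ae_{12}$ and $e_{21}a\mathcal T$ belong to $\mathfrak h$, and so does $\chi\mathsf A$. For $H\in\mathfrak h$, locality gives
$$[\partial_v,H]=[\mathsf D,H]-[\chi\mathsf A,H]\in\mathfrak h.$$

Let $\mathcal J$ be the space of scalar operators $A$ with $e_{21}A\in\mathfrak h$. It contains $a\mathcal T$ and $a\partial_{y_j}$ for $j\ge2$, and it is stable under $[\partial_v,\cdot]$. Put $\Pi_j=\partial_{x_j}+\tau\,\partial_{y_j}q$. Then
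$$[\partial_{y_j},a\mathcal T]=(\partial_{y_j}a)\mathcal T+a(\partial_{y_j}b')\cdot\nabla_{y'}+a\Pi_j.\tag{4.3}$$
Taking $j=1$ gives $a\Pi_1\in\mathcal J$. Since $[\partial_v,a\Pi_1]=(\partial_va)\Pi_1+\tau a\,\partial_v^2q$, we obtain (a). Part (c) follows from the identity
$$ae_{22}=[\chi e_{12},\,e_{21}x_1a\Pi_1]-[x_1\chi e_{12},\,e_{21}a\Pi_1].$$

For (b), let $A,A'\in\mathcal J$ and let $\phi(z)$ be smooth. We have
$$[\phi\chi e_{22},e_{21}A]=e_{21}\phi A,\qquad\big[e_{21}A',[\chi e_{12},e_{21}A]\big]=e_{21}(AA'+A'A).$$
So $\mathcal J$ contains $\phi A$, the product $AA'+A'A$, and
$$[A,\phi]A'=\big(A(\phi A')+(\phi A')A\big)-\phi(AA'+A'A).$$
In particular $\chi\partial_{y_2}^2\in\mathcal J$. The choice $A=\chi\partial_{y_2}^2$, $\phi=y_2$ shows that $\partial_{y_2}\circ A'\in\mathcal J$, and hence also $A'\circ\partial_{y_2}\in\mathcal J$. By (4.3), $a\Pi_2\in\mathcal J$.

Finally take $A=a\Pi_i\partial_{y_2}$, $\phi=y_2$ and $A'=\chi\Pi_j$, with $i,j\in\{1,2\}$. This gives $a\Pi_i\Pi_j\in\mathcal J$. Therefore $a[\Pi_1,\Pi_2]\in\mathcal J$, which is (b). ∎

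### 4.2. Steering along a bracket.

Consider the free associative algebra on letters $\xi_0,\dots,\xi_J$, with words longer than $N$ set to zero. The Lie algebra generated by the letters is $\mathbb R\xi_0\oplus\mathfrak i$, where $\mathfrak i$ is the Lie ideal generated by $\xi_1,\dots,\xi_J$. A *control* of length $\ell$ is a function $\alpha\in C_c^\infty((0,\ell),\mathbb R^J)$, extended by zero. Its series of iterated integrals solves
$$\frac d{d\rho}S_\rho=S_\rho\Big(\xi_0+\sum_j\alpha_j(\rho)\xi_j\Big),\qquad S_0=1.$$
We write $S(\alpha)=S_\ell$.

**Lemma 4.4.** *There are $\ell>0$ and a smooth map $\zeta\mapsto\alpha^\zeta$, from a neighborhood of $0$ in $\mathfrak i$ to a finite dimensional space of controls of length $\ell$, such that $S(\alpha^\zeta)=\exp(\zeta)S(\alpha^0)$.*

*Proof.* If $\alpha$ and $\alpha^0$ have the same length, then $S(\alpha)S(\alpha^0)^{-1}\in\exp\mathfrak i$. The differential of this map at $\alpha=\alpha^0$ is $\dot\alpha\mapsto\sum_j\int\dot\alpha_j(\rho)\operatorname{Ad}(S_\rho)\xi_j\,d\rho$. Its range is
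$$E(\alpha^0)=\operatorname{span}\{\operatorname{Ad}(S_\rho)\xi_j:\ 0\le\rho\le\ell,\ j\ge1\}.$$
By the inverse function theorem, it suffices to find $\alpha^0$ with $E(\alpha^0)=\mathfrak i$.

Let $E$ be the span of all $\operatorname{Ad}(S(\alpha))\xi_j$, $j\ge 1$, over controls of all lengths. By concatenation, $E$ is stable under every $\operatorname{Ad}(S(\alpha))$. Approximating constant controls and differentiating at length zero shows that $E$ contains $\xi_1,\dots,\xi_J$ and is stable under $\operatorname{ad}\xi_0,\dots,\operatorname{ad}\xi_J$. Thus $E=\mathfrak i$.

Choose $\alpha^0$ with $\dim E(\alpha^0)$ maximal. Appending a control $\alpha$ cannot enlarge $E(\alpha^0)$, so this space contains all $\operatorname{Ad}(S(\alpha^0))\operatorname{Ad}(S(\alpha))\xi_j$. Hence it contains $\operatorname{Ad}(S(\alpha^0))\mathfrak i=\mathfrak i$. ∎

## 5. PROOF OF THEOREMS 3.3 AND 3.4.

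Steps 1 to 4 prove Theorem 3.4. It is enough to treat large $N$ and to obtain (3.5) with $r^{N/2}$ in place of $r^N$. The constants $C$ and $M$ may depend on $N$.

**Step 1: the two layers.**

Rotate $x$ and $y$ by a common orthogonal matrix and choose a box $Q\Subset O$, so that on $\bar Q$ we have $y_1\ne0$, $p_s>0$, and one of the functions
$$\partial_v^2f,\qquad\partial_{x_1}\partial_{y_2}f-\partial_{x_2}\partial_{y_1}f,\qquad\psi_1$$
does not vanish. Fix $z_0\in Q$, with first velocity coordinate $v_0$. Fix $0\le a\in C_c^\infty(Q)$ with $a(z_0)>0$. In the three cases put, respectively,
$$\Omega q=a\,\partial_v^2q,\qquad\Omega q=a(\partial_{x_1}\partial_{y_2}q-\partial_{x_2}\partial_{y_1}q),\qquad\Omega q=0.$$
Lemma 4.2 provides fields $g_1,\dots,g_J\in C_c^\infty(Q,\mathbb R^d)$ and a Lie polynomial $\Lambda\in\mathfrak i$, of some degree $m$, such that
$$\Lambda\big(\mathsf D,\mathsf C(g_1),\dots,\mathsf C(g_J)\big)=\tau e_{21}\Omega q\qquad\text{for all }q.\tag{5.1}$$
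In the third case, part (c) lets us take $g_1=(a,0,\dots,0)$ and $\Lambda\in\xi_1+[\mathfrak i,\mathfrak i]$.

Set $k=m(s+2)+1$. None of these choices involves $N$. Now take $N>k+2$ and define
$$\zeta_r=r^k\Lambda\big(r^{-1}\xi_0,\ r^{-s-2}\xi_1,\dots,r^{-s-2}\xi_J\big).$$
Then $\zeta_r=O(r)$, so Lemma 4.4 applies for small $r$. Put $\alpha^-=\alpha^0$, $\alpha^+=\alpha^{\zeta_r}$ and
$$u^\pm(z)=r^{s+1}\sum_j\alpha_j^\pm(\rho)\,g_j(z),\qquad\rho=\frac{v-v_0}r.$$
Let $c^\pm$ be obtained by subtracting $u^\pm/y_1$ from the first column of $c$. Its drift is $b+u^\pm$, and $\|c^\pm-c\|_{C^s}\le Cr$. Lemmas 2.2 and 2.4 apply uniformly in $r$. We write $L_\pm$, $P^\pm_t$, $\mu^\pm$ and $p^\pm$ for the generators, semigroups, invariant laws and invariant densities.

Let $\mathsf A^\pm=\mathsf A+\mathsf C(u^\pm)$. For $0\le\rho\le2\ell$, define the truncated transfer matrices
$$\mathsf W^\pm(v)=\sum_{i=0}^N\int\mathsf A^\pm(v_1)\cdots\mathsf A^\pm(v_i),\qquad\mathsf U^\pm(v)=\sum_{i=0}^N(-1)^i\int\mathsf A^\pm(v_i)\cdots\mathsf A^\pm(v_1),$$
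where the integrals are over $v_0<v_1<\dots<v_i<v$.

For operators, $O(r^N)$ denotes a matrix of tangential differential operators of bounded order whose coefficients are locally $O(r^N)$, and remain so after applying $\partial_w$ or $r\partial_v$. The coefficient of $\tau$ is linear in $q$, and its bound includes a factor $\|q\|_{C^M}$. With this convention, for either sign,
$$\partial_v\mathsf W=\mathsf W\mathsf A^\pm+O(r^N),\qquad\partial_v\mathsf U=-\mathsf A^\pm\mathsf U+O(r^N),$$
and $\mathsf U$ is a two-sided inverse of $\mathsf W$ up to $O(r^N)$.

If $H(v)$ is a smooth family of such matrices, independent of $r$, then
$$\partial_v(\mathsf W^\pm H)=\mathsf W^\pm\Big(\mathsf DH+r^{s+1}\sum_j\alpha_j^\pm(\rho)\,\mathsf C(g_j)H\Big)+O(r^N),$$
where $\mathsf DH=\partial_vH+\mathsf AH$. Integrate this identity from $v_0$ and iterate it, starting with $H=I$. The result is
$$\mathsf W^\pm(v_0+r\rho)=\big(\pi_r(S^\pm_\rho)I\big)(v_0)+O(r^N),$$
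where $\pi_r$ substitutes $r\mathsf D$ for $\xi_0$ and $r^{s+2}\mathsf C(g_j)$ for $\xi_j$.

Every letter carries a factor $r$. So $\pi_r$ is multiplicative on bounded elements of the truncated algebra, up to terms of order $r^{N+1}$. For $\rho\ge\ell$ we have $S_\rho^+=\exp(\zeta_r)S_\rho^-$. By (5.1), $\pi_r(\zeta_r)=r^k\tau e_{21}\Omega q$, which contains no $\partial_v$ and has square zero. Therefore
$$\mathsf W^+=\big(I+r^k\tau e_{21}\,\Omega q|_{v=v_0}\big)\mathsf W^-+O(r^N)\qquad(\ell\le\rho\le2\ell).\tag{5.2}$$

Let $W^\pm,U^\pm,A^\pm$ be the values of $\mathsf W^\pm,\mathsf U^\pm,\mathsf A^\pm$ at $\tau=0$. The constant term of (5.2) gives
$$W^+-W^-=O(r^N),\qquad U^+-U^-=O(r^N)\qquad(\ell\le\rho\le2\ell).\tag{5.3}$$
We also have $\partial_v(\mathsf W^\pm U^\pm)=\tau W^\pm e_{21}qU^\pm+O(r^N)$. So the coefficient of $\tau$ in (5.2) gives
$$\int_{v_0}^{v_0+\ell r}\big(W^+e_{21}qU^+-W^-e_{21}qU^-\big)dv=r^ke_{21}\,\Omega q|_{v=v_0}+O(r^N).\tag{5.4}$$

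**Step 2: moving solutions from one system to the other.**

Let $F$ solve the forward equation for $u^+$, and let $G$ solve the backward equation for $u^-$, for $|t-t_*|<h/2$. Assume $\|F(t,\cdot)\|_{L^1}\le1$ and $|G|\le1$. The estimates of this step hold for $|t-t_*|\le h/4$, with constants of the form $Ch^{-M}$.

Put $\mathbf G=(G,\partial_vG)^\top$ and $\mathbf F=((b_1+u_1^+)F-\partial_vF,\ F)^\top$. Equations (2.3) read
$$\partial_v\mathbf G=-A^-\mathbf G,\qquad\partial_v\mathbf F=(A^+)^*\mathbf F,$$
where $*$ is the formal transpose, in the matrix indices and in $w$. Let $\mathbf G_0,\mathbf F_0$ be the traces at $v=v_0$. Picard iteration and Lemma 2.4 give, in the layer,
$$\mathbf G=U^-\mathbf G_0+O(r^N),\qquad\mathbf F=(W^+)^*\mathbf F_0+O(r^N).\tag{5.5}$$
The remainders keep this size after tangential derivatives and one derivative in $v$.

Let $\vartheta(\rho)$ be smooth on $[0,\infty)$, equal to $1$ on $[0,\ell]$ and to $0$ on $[2\ell,\infty)$. Define
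$$G^\sharp=G+\vartheta\,\big[(U^+-U^-)\mathbf G_0\big]_1,\qquad F^\sharp=F+\vartheta\,\big[(W^--W^+)^*\mathbf F_0\big]_2,$$
with no correction for $\rho<0$. The corrections are smooth, because the controls vanish near $\rho=0$. By locality, they are supported in a fixed compact subset of $Q$ for small $r$. Constants are unchanged, $1^\sharp=1$, since $A^\pm(1,0)^\top=0$.

We claim that
$$(\partial_t+L_+)G^\sharp=O(r^{N-2}),\qquad(\partial_t-L_-^*)F^\sharp=O(r^{N-2}),\tag{5.6}$$
both left sides being supported in $Q$. To see this, let
$$R=(\partial_v+A^+)\big(\mathbf G+\vartheta(U^+-U^-)\mathbf G_0\big).$$
For $\rho\le\ell$ we have $R=(A^+-A^-)(\mathbf G-U^-\mathbf G_0)+O(r^N)$, and (5.5) applies. For $\rho\ge\ell$ we have $A^+=A^-$, and (5.3) applies. Thus $R=O(r^{N-1})$ and $\partial_vR=O(r^{N-2})$. Eliminating the second component gives
$$(\partial_t+L_+)G^\sharp=\partial_vR_1+(b_1+u_1^+)R_1+R_2.$$
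Likewise, $R'=(\partial_v-(A^-)^*)(\mathbf F+\vartheta(W^--W^+)^*\mathbf F_0)$ satisfies the same bounds, and $(\partial_t-L_-^*)F^\sharp=R_1'-\partial_vR_2'$. This proves (5.6).

Next consider $FG^\sharp-F^\sharp G$, which is supported in $Q$. For $\rho\ge\ell$ it is $O(r^N)$, by (5.3). For $0\le\rho\le\ell$ it equals, by (5.5),
$$[(W^+)^*\mathbf F_0]_2\,[U^+\mathbf G_0]_1-[(W^-)^*\mathbf F_0]_2\,[U^-\mathbf G_0]_1+O(r^N).$$
Multiply by a test function $q$, integrate by parts in $w$, and use (5.4). We obtain the key identity
$$\int q\,(FG^\sharp-F^\sharp G)\,dt\,dz=r^k\int_{v=v_0}(\Omega q)\,FG\,dw+O\big(r^N\|q\|_{C^M}\big).\tag{5.7}$$

If $q$ does not depend on $y$ in $Q$, then $\Omega q=0$. So the function $\Delta(t,x)=\int(FG^\sharp-F^\sharp G)\,dy$ satisfies $\int\phi\Delta=O(r^N\|\phi\|_{C^M})$ for test functions $\phi(t,x)$. By Lemma 2.4, each derivative of $\Delta$ is bounded uniformly in $r$. Take for $\phi$ a smooth kernel of order $M'=M+d+1$ and bandwidth $\epsilon$. This gives $\Delta(t_*,x)=O(\epsilon^{M'}+r^N\epsilon^{-M'})$. With $\epsilon=hr^{N/(2M')}/4$, we conclude that
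$$\sup_x\Big|\int(FG^\sharp-F^\sharp G)(t_*,x,y)\,dy\Big|=O(r^{N/2}).\tag{5.8}$$

We need one more identity. Write $\langle\cdot,\cdot\rangle$ for integration in $z$, and let $F(t,\cdot)$ be the density at time $t$ of a diffusion with generator $L_+$. For every bounded backward solution $G$ for $u^-$,
$$\frac d{dt}\langle F^\sharp,G\rangle=\big\langle(\partial_t-L_-^*)F^\sharp,\,G\big\rangle.\tag{5.9}$$
Indeed, Itô's formula gives $\frac d{dt}\langle F,G\rangle=\langle F,(u^+-u^-)\cdot\nabla_yG\rangle$. Both $u^+-u^-$ and $F^\sharp-F$ have compact support, so we may integrate by parts.

**Step 3: the targets differ.**

Take $F=p^+$ and $G=1$, and let $\nu=(p^+)^\sharp dz$. This measure does not depend on time. For smooth $g(z)$, apply (5.7) with $q$ equal on $Q$ to $\phi(t)g(z)$, where $\int\phi=1$. We get
$$(\mu^+-\nu)(g)=r^k\int_{v=v_0}(\Omega g)\,p^+\,dx\,dy'+O(r^N).\tag{5.10}$$
In particular $\nu(1)=1+O(r^N)$.

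Now apply (5.9) and (5.6) with $G=P^-_{T-t}g$, where $g$ is bounded and continuous and $|g|\le\Psi^{1/2}$. This gives $\|\nu-\nu P_T^-\|=O(r^{N-2})$. The contraction of Lemma 2.2, applied to $\nu-\nu(1)\mu^-$, then yields
$$\|\nu-\mu^-\|=O(r^{N-2}).\tag{5.11}$$

By Lemma 2.2, $p^+\to p_s$ in $L^1$ as $r\to0$. By Lemma 2.4, $\nabla p^+$ stays locally bounded. So the convergence is locally uniform. In case (A), (5.10) and (5.11) therefore give
$$\mu^+(f)-\mu^-(f)=r^k\Big(\int_{v=v_0}(\Omega f)\,p_s\,dx\,dy'+o(1)\Big).$$
The integral is not zero, by the choice of $Q$ and $a$.

In case (B), put $\lambda_j(v)=\int\psi\cdot g_j\,dx\,dy'$. Repeat the derivation of (5.2) with scalars, replacing $\mathsf D$ by $\partial_v$ and $\mathsf C(g_j)$ by $\tau\lambda_j$. For $\rho\ge\ell$, $\mathsf W^\pm$ becomes $1+\tau\int\psi\cdot u^\pm dz$. Since $\tau^2=0$, the space $[\mathfrak i,\mathfrak i]$ is mapped to zero, and $\Lambda$ is mapped to $\tau\lambda_1$. Hence
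$$\Theta(c^+)-\Theta(c^-)=r^k\lambda_1(v_0)+O(r^N),\qquad\lambda_1(v_0)\neq0.$$

**Step 4: the sampled positions have almost the same law.**

Let $\Phi(x_0,\dots,x_n)$ be measurable with $|\Phi|\le1$. For $0\le i\le n$ and $\mathbf x=(x_0,\dots,x_i)$, define
$$G_i(t,z;\mathbf x)=\mathbb E^-\big[\Phi(\mathbf x,X_{t_{i+1}},\dots,X_{t_n})\mid Z_t=z\big]\qquad(t<t_{i+1}),$$
with $t_{n+1}=\infty$. For fixed $\mathbf x$ this is a backward solution for $u^-$. We always form $G_i^\sharp$ with $\mathbf x$ fixed.

Let $Z$ now be the stationary process for $c^+$, and write $\mathbf X_i=(X_{t_0},\dots,X_{t_i})$. For $t>t_i$, let $F_i(t,\cdot)$ be the random density of $\delta_{Z_{t_i}}P^+_{t-t_i}$. Set
$$I_i(t)=\mathbb E^+G_i^\sharp(t,Z_t;\mathbf X_i),\qquad I_i'(t)=\mathbb E^+\big\langle F_i^\sharp(t),G_i(t;\mathbf X_i)\big\rangle.$$
By the Markov property, $I_i(t)=\mathbb E^+\langle F_i,G_i^\sharp\rangle$ for $t_i<t<t_{i+1}$. For $i<n$, let $m_i$ be the midpoint of $[t_i,t_{i+1}]$. We pass from $I_i(t_i)$ to $I_{i+1}(t_{i+1})$ in four moves.

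1. On $[t_i,m_i]$, the time is at least $h/2$ before $t_{i+1}$. Itô's formula and (5.6) give $|I_i(m_i)-I_i(t_i)|\le Ch^{-M}r^{N-2}(t_{i+1}-t_i)$.

2. At time $m_i$, (5.8) gives $|I_i(m_i)-I_i'(m_i)|\le Ch^{-M}r^{N/2}$.

3. On $[m_i,t_{i+1})$, the time is at least $h/2$ after $t_i$. By (5.9) and (5.6), $|I_i'(t_{i+1}-)-I_i'(m_i)|\le Ch^{-M}r^{N-2}(t_{i+1}-t_i)$.

4. The forward semigroup is strongly continuous on $L^1$. Hence, with all functions evaluated at time $t_{i+1}$,
$$I_{i+1}(t_{i+1})-I_i'(t_{i+1}-)=\mathbb E^+\!\int\!\!\int\Big(F_i(x,y)\,G_{i+1}^\sharp(x,y;\mathbf X_i,x)-F_i^\sharp(x,y)\,G_{i+1}(x,y;\mathbf X_i,x)\Big)dy\,dx.$$
For each $x$, apply (5.8) to $F_i$ and to $G_{i+1}$ with its last parameter frozen at $x$. Both are solutions for $|t-t_{i+1}|<h$. The difference is thus at most $Ch^{-M}r^{N/2}$.

It remains to identify the two ends. Since $G_n$ is constant in $(t,z)$, we have $I_n(t_n)=\mathbb E^+\Phi$. The argument of move 4, with $F=p^+$, shows that $I_0(t_0)$ is within $Ch^{-M}r^{N/2}$ of $\int G_0(t_0,x,y;x)\,d\nu$. By (5.11), this integral equals $\mathbb E^-\Phi+O(r^{N-2})$.

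Summing the errors and using $n\le(t_n-t_0)/h$, we get
$$|\mathbb E^+\Phi-\mathbb E^-\Phi|\le C(1+t_n-t_0)h^{-M}r^{N/2}.$$
This proves Theorem 3.4. ∎

**Step 5: proof of Theorem 3.3.**

(i) Stationarity gives $\mu_{\tilde c}(y\cdot\nabla\varphi)=\mathbb E_{\tilde c}[\varphi(X_1)-\varphi(X_0)]=0$. By Lemma 2.2 and Cauchy–Schwarz, (2.1) holds with $\Psi^{1/4}$, uniformly on $\mathcal C$. Since $|f_0|\le C\Psi^{1/4}$ and $\mu_{\tilde c}(\Psi^{1/2})\le C$, the covariances of $f_0(X_t)$ decay exponentially. The empirical mean therefore has variance at most $C/(nh_n)$.

(ii) Apply Theorem 3.4 with $N>3k/\gamma$ and $r=n^{-3/N}$. Since $h_n=n^{-o(1)}$, the bound (3.5) is $n^{-2+o(1)}$. The targets differ by $\Delta_n\ge n^{-3k/N}/C$, and $n^\gamma\Delta_n\to\infty$. For any estimator, the probabilities under $c^+$ and $c^-$ of an error at least $\Delta_n/2$ add up to at least $1-o(1)$. This proves (ii).

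(iii) For $j\ge1$, let $\mathcal E_j$ be the set of $\tilde c\in\mathcal C$ such that
$$\mathbb P_{\tilde c}\big(|\hat\Theta_n-\Theta(\tilde c)|>jn^{-1/j}\big)\le1/3\qquad\text{for all }n.$$
The set described in (iii) is contained in $\bigcup_j\mathcal E_j$. By Lemma 2.2, applied at each point of $\mathcal C$, and by Girsanov's theorem, $\Theta$ is continuous and the law of the data is continuous in total variation. So $\mathcal E_j$ is closed.

Every neighborhood of a point $\tilde c\in\mathcal C$ contains a $C^s$ ball around it, for some $s$. Apply the argument of (ii) at $\tilde c$, with $\gamma=1/j$. It gives two points of this ball that cannot both lie in $\mathcal E_j$. Hence $\mathcal E_j$ has empty interior. ∎

**Remark 5.12.** Move 4 uses only that the observation does not depend on $y$ inside $Q$. The lower bounds therefore remain true if the velocity is also revealed at every sampling time at which the state lies outside $O$.

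## 6. NON-STATIONARY CASE.

**Theorem 6.1.** *Theorem 3.3 (ii) and (iii) remain true, under the same assumptions, when the process starts from a known point $z_*$.*

*Proof.* Choose the box $Q$ so that $z_*\notin Q$. In Step 4, start $Z$ from $z_*$ at time $t_0=0$. Since $G_0^\sharp=G_0$ outside $Q$, we now have $I_0(0)=\mathbb E^-_{z_*}\Phi$ exactly. The rest of the proof is unchanged. ∎

## 7. TWO EXAMPLES.

Both models have constant positive damping and satisfy $\mathcal H$ (Wu (2001)).

### 7.1. Model I: harmonic oscillator.

Take $d=1$, $b=-\kappa y-\omega^2x$ and $f=y^2$. This example shows that linearizing at the reference model cannot reveal Theorem 3.3.

Replace $b$ by $b+\epsilon u$ and differentiate at $\epsilon=0$. For a quadratic form $g$, the derivative of its invariant mean is $\mu(u\,\partial_y\hat g)$, where $\hat g$ is the quadratic form solving $L_0\hat g=\mu(g)-g$. The derivative of $\mathbb E[X_0X_h]$ is such a term plus
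$$\int_0^h\mathbb E[X_0u(Z_t)]\,\partial_y(P_{h-t}x)\,dt,$$
where $\partial_y(P_{h-t}x)$ does not depend on $z$. Since $\mathbb E[X_0\mid Z_t]$ is linear, the derivatives of $\mathbb EY_0^2$, $\mathbb EX_0^2$ and $\mathbb E[X_0X_h]$ depend on $u$ only through $\mu(xu)$ and $\mu(yu)$. They are therefore the same as for a suitable change of $(\kappa,\omega)$.

For small $h$, the last two moments determine $(\kappa,\omega)$ locally and smoothly. Indeed, $\mathbb EX_0^2=1/(\kappa\omega^2)$, and $h^{-2}\mathbb E(X_h-X_0)^2\to1/\kappa$ together with its parameter derivatives. Fitting a linear model to these moments thus gives a $\sqrt n$-consistent estimator of the temperature at the oscillator. Its asymptotic bias vanishes to first order in *every* direction $u$.

Yet by Theorem 3.3, no estimator has a polynomial rate uniformly over any $C^s$ neighborhood of the oscillator. The obstruction is nonlinear in the damping.

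### 7.2. Model II: planar Kramers oscillator.

Take $d=2$, $V(x)=|x|^4/4-|x|^2/2$ and $c=\kappa I$. The angular momentum $f=x_1y_2-x_2y_1$ measures the circulation of the stationary current. It is linear in the velocity, but $\partial_{x_1}\partial_{y_2}f-\partial_{x_2}\partial_{y_1}f=2$ everywhere. So its mean, like that of $|y|^2$, has no polynomial rate at a fixed step once the damping is unknown on any ball $O$. The mean potential energy $\mu(V)$ is estimated from the same data at rate $n^{-1/2}$.
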